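\documentclass[fleqn,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx,mathrsfs,amsmath,amssymb,amsthm,geometry,indentfirst,cite}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}
\renewcommand{\theproposition}{\Alph{proposition}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hP}{\widehat{\mathbb{P}}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vlo}{\underline{v}}
\newcommand{\vhi}{\overline{v}}

\begin{document}
\begin{sloppypar}
\begin{flushleft}
\LARGE{Sharp leverage thresholds for defined contribution pension management with jump diffusions and stochastic salary volatility}
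\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract}

\noindent This paper determines over which horizons the quadratic loss in the defined contribution (DC) pension model of Zhang and Tian can be kept finite, and when their closed form is a lower bound for it. The salary follows a Heston model with jumps and common shocks. We take constant coefficients, nonnegative variance jumps, and an excess stock return with diffusion variance $\sigma^2>0$. The answers depend on the integrability of $A_T=\int_0^T\pi_t^2dt$, where $\pi$ is the otherwise unconstrained stock weight. With positive mortality, a finite loss is compatible with $\E A_T^k<\infty$ if and only if the horizon is below the explosion time of the salary moment of order $2k/(k+2)$. Under the original condition $k=1$, no horizon is therefore excluded, even after the closed form has blown up. Before it blows up, the closed form is a lower bound, for every initial wealth and all strategies with $\E e^{cA_T}<\infty$, if and only if $c>(3-2\sqrt2)\sigma^2$. Without mortality, the same constant decides whether the blow-up time can be passed.

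\noindent\textbf{Keywords}

\noindent DC pension plan, Stochastic volatility, Moment explosion, Mortality, Admissible strategy, Novikov condition

\section{Introduction}

In a defined contribution (DC) pension plan, a share of the salary is paid into an account, and the member bears the investment risk. A common way to manage the account is to minimize the expected squared distance between the fund and a target. The Hamilton-Jacobi-Bellman (HJB) equation of such a problem often has an explicit solution. The competing strategies are then specified by an integrability condition, which is usually regarded as technical.

Stochastic volatility enters the DC models of Guan and Liang \cite{Guan} and Zeng et al.\ \cite{Zeng}. Zhang and Tian \cite{ZT} give the salary its own unhedgeable Heston noise, with jumps and common shocks, and they allow for inflation and for death before retirement. They require the stock weight to satisfy $\E\int\pi_t^2dt<\infty$ and solve the HJB equation in closed form. Their solution contains the Riccati equation for the second moment of the salary. By Andersen and Piterbarg \cite{AP} and Keller-Ressel \cite{KR}, the moment of order $p>1$ in such a model may explode at a finite time $T_p$. The closed form exists for horizons $T<T_2$, and one might expect that no strategy has a finite loss beyond $T_2$. Under the stated integrability condition, this turns out to be false.

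The reason is that a quadratic loss penalizes surplus. Cui et al.\ \cite{Cui} show that removing money can improve a mean-variance portfolio, and B\"auerle and Grether \cite{BG} and \v{C}ern\'y \cite{Cerny} study when this happens. Withdrawals are not allowed in the pension model, but money can be lost deliberately by trading, as in the suicide strategies of Harrison and Pliska \cite{HP}. These works do not quantify the leverage needed to offset a heavy-tailed inflow. We measure it by $A_T=\int_0^T\pi_t^2dt$. With constant coefficients and positive mortality, we prove that a finite loss can be achieved with $\E A_T^k<\infty$ exactly when $T<T_{2k/(k+2)}$. The lower bound applies to all predictable strategies, and an explicit feedback rule matches it.

The classical way to exclude deliberate losses is an exponential moment of $A_T$. For the wealth equation $dX=\sigma\pi XdW$, the criterion of Novikov \cite{Novikov} asks for $\E e^{cA_T}<\infty$ with $c=\sigma^2/2$. If $X_T$ is known to be square integrable, the criterion of Kazamaki \cite{Kazamaki} and H\"older's inequality reduce this to $c=\sigma^2/3$. Ruf \cite{Ruf} reviews and extends these criteria, and Grigelionis and Mackevi\v{c}ius \cite{GM} obtain higher moments of $X_T$ from larger constants. We show that the exact threshold in the pension problem is $(3-2\sqrt2)\sigma^2\approx0.172\,\sigma^2$, whatever the drifts and the Poisson jumps. To our knowledge, neither this threshold nor the horizon $T_{2k/(k+2)}$ has been obtained before.

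Section 2 sets out the model and the assumptions. Section 3 defines the classes of strategies and states the results. Section 4 concludes, and the proof of the main theorem is in the Appendix.

\section{Model assumptions and notations}

We use the model of \cite{ZT} with constant coefficients. The space $(\Omega,\F,\PP)$ carries standard Brownian motions $W_r,W_S,W_L,W_V,W_\Pi$. The pairs $(W_r,W_\Pi)$ and $(W_L,W_V)$ have correlations $\rho_{\Pi r},\rho_{LV}\in(-1,1)$, and there is no other dependence. The Poisson processes $N_S,N_L,N_c,N_V,N_\Pi$ have constant intensities and are independent of one another and of the Brownian motions. The filtration $\{\F_t\}$ is the usual augmentation of the one generated by these processes.

\subsection{The financial market}

The cash account, the stock and the price index satisfy
\begin{align*}
&dS_0/S_0=(m+\zeta^2/2)dt+\zeta dW_r,\qquad dS/S_-=\mu_Sdt+\sigma_{SS}dW_S+\eta_SdN_S,\\
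&d\Pi/\Pi_-=\mu_\Pi dt+\sigma_\Pi dW_\Pi+\eta_\Pi dN_\Pi,
\end{align*}
with $\eta_S,\eta_\Pi>-1$. We assume that the excess return of the stock has a nonzero diffusion part, that is,
\begin{equation}\label{sigma}
\sigma^2:=\sigma_{SS}^2+\zeta^2>0.
\end{equation}

\subsection{The pension model}

All amounts below are in real terms. The salary $L$ and its variance $V$ follow
\begin{align}
dL_t/L_{t-}&=b_Ldt+\sigma_{LS}dW_S-\sigma_\Pi dW_\Pi+\sqrt{V_t}\,dW_L+\eta_{LL}dN_L+\eta_{Lc}dN_c+j\,dN_\Pi,\label{L}\\
dV_t&=\kappa(\delta-V_t)dt+\sigma_V\sqrt{V_t}\,dW_V+\eta_{VV}dN_V+\eta_{Vc}dN_c.\label{V}
\end{align}
Here $L_0,V_0,\kappa,\delta,\sigma_V>0$, $2\kappa\delta>\sigma_V^2$ and $\eta_{LL},\eta_{Lc},j>-1$. We take $\eta_{VV},\eta_{Vc}\ge0$, since a negative jump of fixed size could make $V$ negative. With contribution rate $\xi>0$ and stock weight $\pi$, the wealth starts from $X_0>0$ and satisfies
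\begin{equation}\label{X}
\begin{aligned}
dX_t=\xi L_tdt+X_{t-}\big[&(b_0+b_1\pi_t)dt+(1-\pi_t)\zeta dW_r+\pi_t\sigma_{SS}dW_S\\
&-\sigma_\Pi dW_\Pi+\pi_t\eta_SdN_S+j\,dN_\Pi\big].
\end{aligned}
\end{equation}
The constants $b_L,b_0,b_1$ are the drifts in Eq.(12) and Eq.(13) of \cite{ZT}, and their values play no role. The variance rate $\Sigma(\pi)$ of the Brownian terms in the bracket obeys
\begin{equation}\label{Sigma}
|\Sigma(\pi)-\sigma^2\pi^2|\le C(1+|\pi|).
\end{equation}

\begin{remark}
In \cite{ZT} the inflation jump is $j=\eta_\Pi^2-\eta_\Pi$, while exact division by $\Pi$ gives $j=-\eta_\Pi/(1+\eta_\Pi)$. Both choices are covered here.
\end{remark}

The member retires at time $T\in(0,\infty)$ and has a constant mortality rate $\lambda\ge0$. The objective of \cite{ZT} is the loss
\begin{equation}\label{J}
J(\pi)=\E\Big[\int_0^T\lambda e^{-\lambda t}\beta_2^2(X_t-K_2)^2dt+e^{-\lambda T}\beta_1^2(X_T-K_1)^2\Big],
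\end{equation}
where $\beta_i\ne0$ and, in the notation of that paper, $K_i=X_i^*-\alpha_i/\beta_i>0$. An account that is always empty would have the loss
\[
J_\emptyset=(1-e^{-\lambda T})\beta_2^2K_2^2+e^{-\lambda T}\beta_1^2K_1^2 .
\]

\section{The optimal loss}

\begin{definition}
A strategy is a real predictable process $\pi$ on $[0,T]$ whose accumulated leverage $A_t=\int_0^t\pi_s^2ds$ satisfies $A_T<\infty$ almost surely. For $k,c>0$, set
\[
\cA_k=\{\pi:\E A_T^k<\infty\},\qquad \cE_c=\{\pi:\E e^{cA_T}<\infty\}.
\]
The infimum of $J$ over a class $\mathscr{C}$ is denoted by $v(\mathscr{C})$. We write $\vlo$ for the infimum over all strategies, and $\vhi$ for the infimum over those with $A_T$ bounded.
\end{definition}

For every strategy, the linear equation (\ref{X}) has a unique c\`adl\`ag solution on $[0,T]$. The integrability condition of \cite{ZT} defines the class $\cA_1$.

For $p\ge1$, let $\psi_p$ solve
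\begin{equation}\label{Ric}
\psi_p'=R_p(\psi_p),\quad \psi_p(0)=0,\qquad
R_p(u)=\tfrac12\sigma_V^2u^2+(p\rho_{LV}\sigma_V-\kappa)u+\tfrac12p(p-1).
\end{equation}
This function is nonnegative and nondecreasing. Its blow-up time $T_p$ is the explosion time of the $p$th salary moment \cite{AP,KR}. Explicitly,
\begin{equation}\label{Tp}
T_p=\int_0^\infty\frac{du}{R_p(u)}\quad\text{if }R_p>0\text{ on }[0,\infty),\qquad T_p=\infty\quad\text{otherwise}.
\end{equation}
Thus $T_1=\infty$, and we also put $T_p=\infty$ for $0<p<1$. The function $w=\psi_p/p$ solves
\[
w'=\tfrac p2(\sigma_V^2w^2+2\rho_{LV}\sigma_Vw+1)-\kappa w-\tfrac12,
\]
whose right side increases with $p$. Hence $\psi_p/p$ is nondecreasing and $T_p$ is nonincreasing in $p$.

For $T<T_2$, Zhang and Tian \cite{ZT} obtain a classical solution of the HJB equation of the form
\begin{equation}\label{phi}
\varphi(t,X,L,V)=\varphi_1(t)X^2+\varphi_2(t)X+\varphi_3(t,V)L^2+\varphi_4(t)L+\varphi_5(t)XL+\varphi_6(t).
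\end{equation}
We take its coefficients to be defined by their Eq.(46)--Eq.(51), with $j$ as the inflation jump. The coefficients other than $\varphi_3$ are continuous on $[0,T]$, and $\varphi_1>0$. Moreover $\varphi_3(t,V)=\int_t^Tf(t,s)e^{\psi_2(s-t)V}ds$ with $f$ bounded.

Define
\begin{equation}\label{cstar}
c^*=(3-2\sqrt2)\,\sigma^2 .
\end{equation}

\begin{theorem}\label{main}
(Main result) Under the assumptions of Section 2, the following statements hold.
\begin{enumerate}
\item[(i)] For every horizon and every initial state, $\vlo\le J_\emptyset$ and $\vlo<\vhi$.
\item[(ii)] If $\lambda>0$ and $k>0$, then
\[
v(\cA_k)=\begin{cases}\vlo,&T<T_{2k/(k+2)},\\ \infty,&T\ge T_{2k/(k+2)}.\end{cases}
\]
\item[(iii)] If $\lambda>0$ and $0<c\le c^*$, then $v(\cE_c)=\vlo$ for $T<T_2$, and $v(\cE_c)=\infty$ for $T\ge T_2$.
\item[(iv)] If $\lambda=0$, then $v(\cA_k)=v(\cE_c)=\vlo$ for all $T$, all $k>0$ and all $0<c\le c^*$.
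\item[(v)] If $\lambda\ge0$ and $c>c^*$, then $v(\cE_c)=\vhi$. For $T<T_2$ we have $\varphi(0,X_0,L_0,V_0)\le\vhi<\infty$, and for $T\ge T_2$ we have $\vhi=\infty$.
\end{enumerate}
\end{theorem}

\emph{Proof.} The proof is given in the Appendix. $\square$

\begin{corollary}
Let $T<T_2$. The inequality $J(\pi)\ge\varphi(0,X_0,L_0,V_0)$ holds for all $X_0>0$ and all $\pi\in\cE_c$ if and only if $c>c^*$. On $\cE_{c^*}$ and on every $\cA_k$, including $\cA_1$, the ratio of the optimal loss to $\varphi(0,X_0,L_0,V_0)$ tends to zero as $X_0\to\infty$.
\end{corollary}

\begin{proof}
Part (v) gives the inequality for $c>c^*$. On the other classes the optimal loss is $\vlo\le J_\emptyset$, whereas $\varphi(0,X_0,L_0,V_0)\sim\varphi_1(0)X_0^2$.
\end{proof}

\begin{remark}
For $k\ge2$ and $T<T_{2k/(k+2)}$, the feedback rule
\begin{equation}\label{feedback}
\pi_t=\frac{g}{\sqrt{T-t}}\Big(|X_{t-}|-\varepsilon L_{t-}^{k/(k+2)}\Big)^+,\qquad g,\varepsilon>0,
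\end{equation}
belongs to $\cA_k$ and has a finite loss. Its loss tends to $J_\emptyset$ as $g\to\infty$ and then $\varepsilon\to0$. It uses the same variables $(t,X,L)$ as the strategy of \cite{ZT}. The exponent has a simple interpretation. Holding the fund near a level $B$ requires a volatility drag $\pi^2$ of order $L/B$, and the costs $B^2$ and $(L/B)^k$ balance at $L^{2k/(k+2)}$. Without mortality the fund has to be reduced only once, which is why (iv) differs from (ii).
\end{remark}

\begin{remark}
Take $\lambda>0$, $\rho_{LV}=0$ and $\kappa=\sigma_V=0.1$. The closed form ends at $T_2\approx47$ years. By Eq.(\ref{Tp}), the critical horizon of $\cA_k$ is infinite for $k\le4+2\sqrt5$, is about $77$ years for $k=18$, and decreases to $T_2$ as $k\to\infty$.
\end{remark}

\section{Conclusion}

In the constant coefficient model, the integrability imposed on the stock weight changes the answer. Over all the classes $\cA_k$ and $\cE_c$, the optimal loss takes only the values $\vlo$, $\vhi$ and $\infty$, and Theorem \ref{main} locates every transition, including the endpoints. The strategies that improve on the closed form do so by destroying surplus, so they are not investment advice. They show which admissibility conditions are too weak for a quadratic criterion.

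Some questions remain. We do not give a closed form for $\vlo$, and we do not claim that the infima are attained or that $\vhi$ equals $\varphi(0,X_0,L_0,V_0)$. It would also be of interest to find the thresholds when the stock itself has stochastic volatility.\\

\noindent\textbf{Appendix}

This appendix proves Theorem \ref{main}. The letter $C$ denotes a finite positive constant which may change from line to line.

We say that a process $Z$ has drift $D$ if $Z-\int D\,dt$ is a local martingale, so the drift includes the compensators of the jumps. Suppose that $Z\ge0$ and $D\le aZ+f$ between bounded stopping times $\nu\le\tau$, where $a,f\ge0$ are adapted and pathwise integrable. Localization and Fatou's lemma give
\begin{equation}\label{G}
\E\Big[Z_\tau e^{-\int_\nu^\tau a\,dt}\,\Big|\,\F_\nu\Big]\le Z_\nu+\E\Big[\int_\nu^\tau f\,dt\,\Big|\,\F_\nu\Big].
\end{equation}

Let $\hP$ be $\PP$ conditioned on the event that no Poisson process jumps in $[0,T]$. This event has positive probability, so $\hE Z\le C\,\E Z$ for $Z\ge0$. By independence, the Brownian motions remain Brownian motions under $\hP$, and Eq.(\ref{L})--Eq.(\ref{X}) hold without their jump terms. Variation of constants then shows that $X>0$ under $\hP$ for every strategy. Put
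\[
I=\Big(\int_0^TL_t^{2/3}dt\Big)^{3/2}.
\]

First we estimate the salary.

\begin{proposition}\label{pA}
(a) Let $p\ge1$ and $0<s<T_p$. There is a constant $C$ such that, for all bounded stopping times $\nu\le\tau\le\nu+s$,
\[
\E\big[L_\tau^pe^{\psi_p(\nu+s-\tau)V_\tau}\,\big|\,\F_\nu\big]\le CL_\nu^pe^{\psi_p(s)V_\nu}.
\]
In particular, $\sup_{t\le T}\E L_t^p<\infty$ if $T<T_p$.

(b) Let $1<r\le2$ and $T\ge T_r$. There is $a>0$ such that $\hE I^{r-h}\ge e^{a/h}$ for all small $h>0$. In particular, $\hE I^r=\infty$.
\end{proposition}

\begin{proof}
(a) The drift of $L_t^pe^{\psi_p(\nu+s-t)V_t}$, divided by the process itself, equals $(R_p(\psi_p)-\psi_p')V_t=0$ plus bounded terms. Apply Eq.(\ref{G}).

(b) Set $p=r-h$ and $t=T_r-h$. By Jensen's inequality,
\[
\log I\ge\tfrac32\log h+\frac1h\int_t^{t+h}\log L_s\,ds .
\]
For $t\le s\le t+h$ we have $\hE[V_s|\F_t]\le V_t+\delta$, and so $\hE[\log L_s|\F_t]\ge\log L_t-Ch-hV_t/2$. The conditional Jensen inequality and $p\le2$ now give
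\begin{equation}\label{Ilow}
\hE I^p\ge C^{-1}h^3\,\hE\big[L_t^pe^{-hV_t}\big].
\end{equation}

Let $\psi$ solve $\psi'=R_p(\psi)$ with $\psi(0)=-h$. Since $T_r<\infty$, the polynomial $R_r$ is positive on $[0,\infty)$. Hence, uniformly for small $h$ and $u\ge-h$,
\[
C^{-1}(1+u^2)\le R_p(u)\le C(1+u^2),\qquad |R_p(u)-R_r(u)|\le Ch(1+|u|).
\]
The blow-up time $T'=\int_{-h}^\infty du/R_p(u)$ of $\psi$ therefore satisfies $T_r\le T_p\le T'\le T_r+Ch$. Thus $\psi$ exists on $[0,t]$, and $\int_{\psi(t)}^\infty du/R_p(u)=T'-t\le Ch$. It follows that $\psi(t)\ge1/(Ch)$.

Under $\hP$, the pair $(V,\log L)$ is an affine diffusion. For such a process the affine transform formula holds at every real argument for which the Riccati solution exists up to the given time \cite[Theorem 3.3]{FM}. Here it reads
\begin{equation}\label{affine}
\hE\big[L_t^pe^{-hV_t}\big]=L_0^p\exp\Big(d_pt+\kappa\delta\int_0^t\psi(s)ds+\psi(t)V_0\Big),
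\end{equation}
where $d_p=pb_L+\frac12p(p-1)(\sigma_{LS}^2+\sigma_\Pi^2)$. Since $\psi\ge-h$ and $V_0>0$, Eq.(\ref{Ilow}) and Eq.(\ref{affine}) prove the claim.
\end{proof}

Two estimates hold for every strategy. The drift of $\sqrt{1+X^2}$ is at most $C(1+\pi^2)\sqrt{1+X^2}+\xi L$, and $\E\int_0^TL\,dt<\infty$ because $T_1=\infty$. So Eq.(\ref{G}) gives
\begin{equation}\label{G1}
\E\Big[\sqrt{1+X_\tau^2}\;e^{-CA_\tau}\Big]\le C\quad\text{for all stopping times }\tau\le T.
\end{equation}
Also, for a constant $C_0>0$ depending only on the coefficients,
\begin{equation}\label{G2}
\text{the drift of }X^2\text{ is at most }C_0(1+\pi^2)X^2+L^2.
\end{equation}

Next we prove the lower bound under mortality.

\begin{proposition}\label{pB}
Let $\lambda>0$ and $J(\pi)<\infty$. If $\pi\in\cA_k$, then $T<T_{2k/(k+2)}$. If $\pi\in\cE_c$ for some $c>0$, then $T<T_2$.
\end{proposition}

\begin{proof}
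The first claim is trivial for $k\le2$, so let $k>2$ and $p=2k/(k+2)$. In this proof norms are taken under $\hP$, and $C$ may depend on $\pi$ but not on $k$. Since $\lambda>0$ and the loss is finite, $\hE X_T^2$ and $\hE\int_0^TX^2dt$ are finite. It\^o's formula for $\log X$ gives
\[
\xi\int_0^T\frac{L_t}{X_t}dt=\log\frac{X_T}{X_0}+\int_0^T\Big(\tfrac12\Sigma(\pi_t)-b_0-b_1\pi_t\Big)dt-M_T,
\]
where $M$ is a continuous local martingale with $\langle M\rangle_T\le C(1+A_T)$. We have $\log^+X_T\le\frac k2X_T^{2/k}$. The Burkholder-Davis-Gundy inequality gives $\|M_T\|_k\le Ck\|\langle M\rangle_T^{1/2}\|_k$. Therefore
\[
\Big\|\int_0^T\frac{L_t}{X_t}dt\Big\|_k\le Ck(1+\|A_T\|_k).
\]
H\"older's inequality in time, applied to $L^{2/3}=(L/X)^{2/3}(X^2)^{1/3}$, yields
\[
I\le\Big(\int_0^T\frac{L_t}{X_t}dt\Big)\Big(\int_0^TX_t^2dt\Big)^{1/2}.
\]
Since $1/p=1/k+1/2$, H\"older's inequality under $\hP$ gives
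\begin{equation}\label{key}
\|I\|_p\le Ck(1+\|A_T\|_k).
\end{equation}

If $\pi\in\cA_k$, then $\hE I^p<\infty$, and Proposition \ref{pA}(b) forces $T<T_p$. If $\pi\in\cE_c$, then $\|A_T\|_k\le Ck$ for all $k>2$. Taking $k=2(2-h)/h$ in Eq.(\ref{key}) gives $\|I\|_{2-h}\le Ch^{-2}$. Proposition \ref{pA}(b) with $r=2$ then forces $T<T_2$.
\end{proof}

Next we treat $c>c^*$. With $q_*=2-\sqrt2$, the constant $c^*$ enters through the identity
\begin{equation}\label{square}
c^*(2-q)-\sigma^2q(1-q)=\sigma^2(q-q_*)^2 .
\end{equation}
The proof raises an exponent in small steps. An iteration in the same spirit, for Kazamaki's criterion, appears in \cite[Example 2]{Ruf}.

\begin{proposition}\label{pC}
Let $c>c^*$, $\pi\in\cE_c$ and $\E X_T^2<\infty$. Then $T<T_2$ and $\E\sup_{t\le T}X_t^2<\infty$. Moreover, with $C$ independent of $\pi$,
\begin{equation}\label{cond}
\hE\Big[\Big(\int_t^TL_sds\Big)^2\,\Big|\,\F_t\Big]\le C\,\hE[X_T^2\,|\,\F_t],\qquad 0\le t\le T.
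\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1.} Consider either of the following settings:
\begin{enumerate}
\item[(1)] the measure is $\hP$, and $Y=\sqrt{1+X^2}$;
\item[(2)] the measure is $\PP$, $T<T_2$, and $Y_t=\sqrt{1+X_t^2}+\xi\int_0^tL_sds$.
\end{enumerate}
In both, $Y\ge1$, and $Y_T^2$ and $e^{cA_T}$ are integrable. We show that $\sup_tY_t^2$ is integrable.

Let $0<q\le2$, $b\ge0$ and $u=X^2/(Y\sqrt{1+X^2})\in[0,1]$. In the drift of $Y^qe^{bA}$, the terms containing $\xi L$ have a nonnegative sum; in setting (1) this uses $X>0$. The jump terms are at least $-CY^qe^{bA}$. Since $\sqrt{1+x^2}$ is convex, the drift divided by the process is at least
\[
b\pi^2+qu(b_0+b_1\pi)-\tfrac12q(1-q)u^2\Sigma(\pi)-C
\ge\Big(b-\tfrac12\sigma^2q(1-q)\Big)u^2\pi^2-Cu|\pi|-C.
\]
If $2b>\sigma^2q(1-q)$, this is bounded below. In that case $e^{Ct}Y^qe^{bA}$ is a local submartingale for some $C$.

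By Eq.(\ref{square}), $c(2-q)>\sigma^2q(1-q)$ on $[0,2]$. By compactness, there is $\theta\in(0,1)$ with $c(2-q)>\sigma^2q(1-\theta q)$ on $[0,2]$. For $0<q\le2$ define
\[
U_t(q)=Y_t^q\,e^{c(1-q/2)A_t}.
\]
Then $e^{Ct}U_t(q)^\theta$ is a local submartingale, and $U_T(q)\le Y_T^2+e^{cA_T}$ by Young's inequality. If $\sup_tU_t(q)^\theta$ is integrable, this local submartingale is a true one. Doob's inequality with exponent $1/\theta$ then shows that
\begin{equation}\label{boot}
\sup_tU_t(q)^\theta\in L^1\quad\Longrightarrow\quad\sup_tU_t(q)\in L^1 .
\end{equation}

To start the iteration, apply Eq.(\ref{G1}) at first passage times. This gives
\[
\PP\Big(\sup_t\sqrt{1+X_t^2}\;e^{-CA_t}>y\Big)\le C/y .
\]
Since $\E e^{cA_T}<\infty$, the Cauchy-Schwarz inequality shows that $\sup_tY_t$ has a finite moment of some positive order. Now
\[
\sup_tU_t(q)^\theta\le\sup_tY_t^{\theta q/(1-\theta)}+e^{cA_T},
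\]
so the hypothesis of Eq.(\ref{boot}) holds at $q=2\theta^n$ for a large integer $n$. Furthermore $U(q)^\theta\le U(\theta q)$, so the conclusion at $\theta q$ gives the hypothesis at $q$. After finitely many steps we reach $U(2)=Y^2$.

\emph{Step 2.} Setting (1) gives $\hE\sup_tX_t^2<\infty$. Under $\hP$, the drift of $X^2$ is at least $(\frac12\sigma^2\pi^2-C)X^2$. So, for a constant $C_1$ depending only on the coefficients, the drift of $e^{C_1t}X_t^2$ is at least $(1+\frac12\sigma^2\pi^2)X^2$. Localization, with dominated and monotone convergence, gives
\[
X_t^2+\hE\Big[\int_t^T\big(1+\tfrac12\sigma^2\pi_s^2\big)X_s^2ds\,\Big|\,\F_t\Big]\le e^{C_1T}\,\hE[X_T^2\,|\,\F_t].
\]
Solving Eq.(\ref{X}) for $\xi\int_t^TL\,ds$ and using the It\^o isometry, we obtain Eq.(\ref{cond}). As $I\le\sqrt T\int_0^TL\,dt$, it follows that $\hE I^2<\infty$. Hence $T<T_2$ by Proposition \ref{pA}(b). Setting (2) now applies and gives $\E\sup_tX_t^2<\infty$.
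\end{proof}

We turn to the constructions. In the next two propositions, $\pi^0$ is a given strategy, and $\nu\le T$ is a stopping time at which its accumulated leverage is bounded by a constant. A \emph{continuation} is a strategy $\pi$ equal to $\pi^0$ on $[0,\nu]$. In terms of its wealth $X$, put
\[
Q_\nu(\pi)=\E\Big[\one_{\{\nu<T\}}\Big(\int_\nu^TX_t^2dt+X_T^2\Big)\Big].
\]
Directly from Eq.(\ref{J}),
\begin{equation}\label{paste}
J(\pi)\le J(\pi^0)+C\big(\PP(\nu<T)+Q_\nu(\pi)\big),
\end{equation}
where $C$ depends only on the constants in the loss.

\begin{proposition}\label{pD}
Let $k\ge2$, $p=2k/(k+2)$ and $T<T_p$. There are continuations $\pi\in\cA_k$ with $Q_\nu(\pi)$ arbitrarily small.
\end{proposition}

\begin{proof}
Let $B=\varepsilon L^{p/2}$ and use Eq.(\ref{feedback}) on $(\nu,T)$. The resulting equation is locally Lipschitz in $X$. It has a unique solution up to each of the times
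\[
\tau_l=\nu\vee\big(\inf\{t\ge\nu:|X_t|\ge l\}\wedge(T-1/l)\big),
\]
and $A_{\tau_l}$ is bounded. Write $\tau=\tau_l$. Norms are now taken under $\PP$, and $C$ may depend on $\varepsilon$, $k$ and the bound on $A_\nu$, but not on $g$ or $l$.

Between jumps, $Y=X/B$ satisfies $dY=Y(\mu\,dt+dZ)+\xi LB^{-1}dt$, where $Z$ is a continuous local martingale. By Eq.(\ref{Sigma}) and the independence of $W_L$ from $(W_r,W_S,W_\Pi)$,
\[
|\mu|+\Big|\frac{d\langle Z\rangle}{dt}-\sigma^2\pi^2\Big|\le C(1+V+|\pi|).
\]
Fix $H\in C^2(\mathbb R)$ with $H(y)=\log|y|$ for $|y|\ge1$. The functions $H'(y)$, $yH'(y)$, $y^2H''(y)$ and $H(y)-\log^+|y|$ are bounded. After $\nu$, the weight is nonzero only when $|Y_-|>1$, and there $Y_-^2H''(Y_-)=-1$.

A jump multiplies $Y$ by $1+\eta_S\pi$ or by a fixed constant. It therefore increases $H(Y)$ by at most $C+\log(1+|\eta_S\pi|)\le C(1+|\pi|^{1/k})$, even if the wealth changes sign. Let $N$ be the sum of the five Poisson processes. As $H$ is bounded below, It\^o's formula for $H(Y)$ on $[0,\tau]$ yields
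\begin{equation}\label{Abound}
\begin{aligned}
\tfrac12\sigma^2A_\tau\le{}&C\Big(1+\int_0^T\big(L_t^{1-p/2}+V_t\big)dt+A_\tau^{1/2}\Big)\\
&+CN_T\Big(1+\Big(\int_0^\tau\pi_t^2dN_t\Big)^{1/(2k)}\Big)+|M_\tau| .
\end{aligned}
\end{equation}
Here $M$ is a continuous local martingale with $\langle M\rangle_\tau\le C(1+A_\tau+\int_0^TV\,dt)$.

Since $k(1-p/2)=p$, Proposition \ref{pA}(a) shows that $\int_0^TL^{1-p/2}dt$ has a finite $k$th moment. The variable $\int_0^TV\,dt$ has all moments, because the coefficients of Eq.(\ref{V}) have linear growth. By the Cauchy-Schwarz inequality and compensation,
\[
\Big\|N_T\Big(\int_0^\tau\pi^2dN\Big)^{1/(2k)}\Big\|_k\le C\|N_T\|_{2k}\,(\E A_\tau)^{1/(2k)} .
\]
Applying the Burkholder-Davis-Gundy inequality to $M$ in Eq.(\ref{Abound}), we get $\|A_\tau\|_k\le C(1+\|A_\tau\|_k^{1/2})$. Thus $\|A_{\tau_l}\|_k\le C$, uniformly in $l$ and $g$.

Set $\pi=0$ outside $\bigcup_l[0,\tau_l]$. By monotone convergence $\|A_T\|_k\le C$, so $\pi\in\cA_k$. Its wealth is c\`adl\`ag on $[0,T]$ and hence has bounded paths. Therefore $\tau_l\uparrow T$, and the feedback rule holds on all of $(\nu,T)$.

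On $\{\nu<T\}$, the inequality $|X_{T-}|>B_{T-}$ would make $A_T$ infinite, because $(T-t)^{-1}$ is not integrable at $T$. Almost surely there is no jump at $T$, so $|X_T|\le B_T$ on this event. Also $X_t^2\le2B_t^2+2T\pi_t^2/g^2$ for almost all $t\in(\nu,T)$. Consequently
\[
Q_\nu(\pi)\le(2T+1)\varepsilon^2\sup_{t\le T}\E L_t^p+\frac{2T}{g^2}\E A_T .
\]
Choose $\varepsilon$ small and then $g$ large.
\end{proof}

The second construction stops the logarithm of the wealth at a boundary that is linear in the accumulated leverage. Boundaries of this kind occur in the classical examples for the sharpness of Novikov's condition \cite{Novikov}. Here the slope is matched to the quadratic loss.

\begin{proposition}\label{pE}
Suppose that $\Gamma=\E\int_\nu^TL_t^2dt<\infty$. The infimum of $Q_\nu(\pi)$ over continuations $\pi\in\cE_{c^*}$ is at most $C\Gamma$, where $C$ depends only on $T$ and the coefficients.
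\end{proposition}

\begin{proof}
All constants $C$ in this proof depend only on $T$ and the coefficients. Fix $0<\varepsilon\le1$. On $\{\nu<T\}$, let $h=\min\{T-\nu,\ \varepsilon/(1+X_\nu^2)\}$. With $C_0$ from Eq.(\ref{G2}), define for $\nu\le t<\nu+h$
\[
\gamma_t=\frac1{\sqrt{2C_0(\nu+h-t)}},\qquad
G_t=\int_\nu^t\gamma_s^2ds=\frac1{2C_0}\log\frac h{\nu+h-t},\qquad
B_t=\varepsilon e^{c^*G_t/2}.
\]
Use the weight $\gamma$ from $\nu$ until
\[
\tau=\inf\{t\in[\nu,\nu+h):|X_t|\le B_t\}\wedge(\nu+h),
\]
and the weight zero afterwards.

Let $q=q_*\in(0,1)$ and $F=(|X|\vee B)^qB^{2-q}$, so that $F\ge B^2$. Before $\tau$ we have $|X|>B$, and It\^o's formula applies to $F=|X|^qB^{2-q}$ between jumps. A jump multiplies $F$ by at most $C(1+\gamma)$. Up to $\tau$, the drift of $F$ is therefore at most
\[
\tfrac12\big[c^*(2-q)-\sigma^2q(1-q)\big]\gamma^2F+C(1+\gamma)F+\xi LB .
\]
The first term vanishes by Eq.(\ref{square}), and $\xi LB\le L^2+\xi^2F$. Moreover $\int_\nu^{\nu+h}\gamma\,dt\le C$. Apply Eq.(\ref{G}) at $\tau\wedge(\nu+h-h/l)$ and let $l\to\infty$. With the convention $B_{\nu+h}=\infty$, monotone convergence gives
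\begin{equation}\label{Bbound}
\E\big[\one_{\{\nu<T\}}B_\tau^2\big]\le C\big(\varepsilon^{2-q}\,\E(1+|X_\nu|)+\Gamma\big).
\end{equation}
The right side is finite by Eq.(\ref{G1}), since $A_\nu$ is bounded. Hence $\tau<\nu+h$ almost surely on $\{\nu<T\}$, and $\pi$ is a strategy. On this event $e^{c^*A_T}=e^{c^*A_\nu}B_\tau^2/\varepsilon^2$, so $\pi\in\cE_{c^*}$.

We have $|X_\tau|\le B_\tau$, and $\pi=0$ after $\tau$. By Eq.(\ref{G}) and Eq.(\ref{G2}),
\[
\E\Big[\one_{\{\nu<T\}}\Big(\int_\tau^TX_t^2dt+X_T^2\Big)\Big]\le C\big(\E[\one_{\{\nu<T\}}B_\tau^2]+\Gamma\big).
\]
The same two equations show that, on $\{\nu\le t<\nu+h\}$,
\[
\E\big[X_t^2\one_{\{t<\tau\}}\,\big|\,\F_\nu\big]\le Ce^{C_0G_t}\Big(X_\nu^2+\E\Big[\int_\nu^TL_s^2ds\,\Big|\,\F_\nu\Big]\Big).
\]
Since $\int_\nu^{\nu+h}e^{C_0G_t}dt=2h$ and $hX_\nu^2\le\varepsilon$, the interval $[\nu,\tau]$ contributes at most $C(\varepsilon+\Gamma)$ to $Q_\nu(\pi)$. Combine these bounds with Eq.(\ref{Bbound}) and let $\varepsilon\to0$.
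\end{proof}

Now we complete the proof of Theorem \ref{main}. Proposition \ref{pD} with $k=2$ and $\nu=0$ applies at every horizon, because $T_1=\infty$. As $Q_0(\pi)\to0$, the loss tends to $J_\emptyset$. Hence $\vlo\le J_\emptyset<\infty$. For a strategy $\pi^0$ with finite loss and accumulated leverage $A$, put
\[
\nu_n=\inf\{t:A_t\ge n\}\wedge T .
\]
Almost surely $\nu_n=T$ for all large $n$, so $\PP(\nu_n<T)\to0$.

\emph{Parts (ii) and (iii).} The infinite values follow from Proposition \ref{pB}. Let $k\ge2$ and $T<T_{2k/(k+2)}$. Proposition \ref{pD} at $\nu_n$ and Eq.(\ref{paste}) give $v(\cA_k)\le J(\pi^0)$ in the limit $n\to\infty$. As $\pi^0$ is arbitrary, $v(\cA_k)=\vlo$. For $k<2$, use $\cA_2\subset\cA_k$.

If $T<T_2$, then $\E\int_{\nu_n}^TL^2dt\to0$ by dominated convergence. Proposition \ref{pE} and Eq.(\ref{paste}) give $v(\cE_{c^*})=\vlo$. For $c<c^*$, use $\cE_{c^*}\subset\cE_c$.

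\emph{Part (iv).} Fix $0<s<T\wedge T_2$ with $\psi_2(s)\le1$, and define
\[
\nu=\inf\big\{t\in[\nu_n\vee(T-s),T]:(T-t)L_t^2e^{V_t}\le1/n\big\}.
\]
The paths of $L$ and $V$ are bounded on $[0,T]$, so $\{\nu<T\}=\{\nu_n<T\}$. Proposition \ref{pA}(a) and right continuity give
\[
\E\int_\nu^TL_t^2dt\le C\,\E\big[(T-\nu)L_\nu^2e^{V_\nu}\big]\le C/n .
\]
Apply Proposition \ref{pE} to the strategy $\pi^0\one_{[0,\nu_n]}$ at time $\nu$. On $\{\nu_n=T\}$, the terminal wealth is that of $\pi^0$. There is no running loss when $\lambda=0$, so
\[
v(\cE_{c^*})\le J(\pi^0)+C\big(\PP(\nu_n<T)+1/n\big).
\]
Thus $v(\cE_{c^*})=\vlo$. Every class in (iv) contains $\cE_{c^*}$.

\emph{Part (v).} A strategy with bounded $A_T$ lies in every $\cE_c$, so $v(\cE_c)\le\vhi$. If $T\ge T_2$, both are infinite by Proposition \ref{pC}. Let $T<T_2$. The zero strategy has a finite loss by Eq.(\ref{G}) and Eq.(\ref{G2}), so $\vhi<\infty$.

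Let $\pi^0\in\cE_c$ have a finite loss and wealth $X$. Proposition \ref{pC} gives $\E\sup_tX_t^2<\infty$. By Eq.(\ref{G}) and Eq.(\ref{G2}),
\[
Q_{\nu_n}\big(\pi^0\one_{[0,\nu_n]}\big)\le C\,\E\Big[\one_{\{\nu_n<T\}}\Big(\sup_tX_t^2+\int_0^TL_t^2dt\Big)\Big]\longrightarrow0 .
\]
Then Eq.(\ref{paste}) gives $\vhi\le J(\pi^0)$, and hence $v(\cE_c)=\vhi$.

Because $\varphi$ solves the HJB equation, the process
\[
Z_t=e^{-\lambda t}\varphi(t,X_t,L_t,V_t)+\int_0^t\lambda e^{-\lambda s}\beta_2^2(X_s-K_2)^2ds
\]
is a local submartingale. By Eq.(\ref{phi}),
\[
|Z_t|\le C\Big(1+\sup_sX_s^2+L_t^2e^{\psi_2(T-t)V_t}\Big).
\]
Solutions of Eq.(\ref{Ric}) depend continuously on $p$, so $T<T_p$ for some $p>2$. Since $\psi_2/2\le\psi_p/p$, Proposition \ref{pA}(a) bounds the moment of order $p/2$ of the last term, uniformly over stopping times. So $Z$ is of class (D) and is a submartingale. This gives $J(\pi^0)=\E Z_T\ge\varphi(0,X_0,L_0,V_0)$.

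\emph{The strict inequality in part (i).} It is clear for $T\ge T_2$, so let $T<T_2$. Let $\pi^0$ have bounded $A_T$, a finite loss and wealth $X$. The affine transform formula for $p=1$ gives $\hE[L_s|\F_t]=L_te^{b_L(s-t)}$. So Eq.(\ref{cond}) implies $\hE[X_T^2|\F_{T/2}]\ge L_{T/2}^2/C$.

Under $\hP$, the variable $L_{T/2}$ is unbounded, since given $W_V$ it is lognormal and nondegenerate. By the conditional Jensen inequality,
\[
\E(X_T^2-9K_1^2)^+\ge C^{-1}\,\hE\big(L_{T/2}^2/C-9K_1^2\big)^+=:a>0,
\]
and $a$ does not depend on $\pi^0$.

For $s<T$, let $\nu=s$ on $\{|X_s|>3K_1\}$ and $\nu=T$ elsewhere. Proposition \ref{pD} with $k=2$ gives continuations with $Q_\nu\to0$. Passing to the limit in their losses,
\[
\vlo\le J(\pi^0)+C(T-s)-e^{-\lambda T}\beta_1^2\,\E\Big[\one_{\{|X_s|>3K_1\}}\big((X_T-K_1)^2-K_1^2\big)\Big].
\]
For $|x|>3K_1$ we have $(x-K_1)^2-K_1^2\ge x^2/3$. Also $X_s\to X_T$ in mean square as $s\uparrow T$, by Proposition \ref{pC}. The lower limit of the last expectation is therefore at least $a/3$. Taking the infimum over $\pi^0$ gives
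\[
\vlo\le\vhi-\tfrac13e^{-\lambda T}\beta_1^2\,a<\vhi,
\]
which completes the proof. $\square$

\end{sloppypar}

\end{document}
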